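# Beyond Two Neurons: The Exact Test Error of Neural Collapse in Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Ling showed that width plays no role in whether an activation-regularized two-layer ReLU network exhibits neural collapse ($\mathcal{NC}$). They studied the generalization of collapsed networks through a two-neuron surrogate. We ask what the remaining neurons can do at test time, and we answer this for their two-class Gaussian mixture with $n$ samples per class in dimension $d$. At every width, the test error of a collapsed global minimizer is bounded on both sides by projections of the class means onto one polyhedral cone. In the proportional limit we compute the best test error exactly. Two neurons never attain it. Some collapsed minimizers are worse than a coin toss when $d/n>3/2$, whatever the signal-to-noise ratio (SNR), and none are when $d/n<3/2$. At high SNR, width raises the error exponent from $1-n/d$ to $\min\{1,2(1-n/d)\}$ times the Bayes exponent. This takes exactly four neurons if $d/n>2$. If $d/n<2$, the required width is of order $\mathrm{SNR}^2$.

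## 1 Introduction

Papyan, Han and Donoho [16] observed that, late in training, a classifier maps all training points of a class to one feature vector, and that these vectors form a symmetric frame. Most explanations of this neural collapse treat the features as free variables [5, 15]. Such models contain no inputs, so they say nothing about test error.

Hong and Ling [10] put the data back. For a two-layer ReLU network with a penalty on the activations, they reduced $\mathcal{NC}$ to a linear feasibility problem for one neuron per class. On a two-class Gaussian mixture they proved feasibility for $d/n>3/2$, and for $d/n>1$ when the noise is small. To study generalization they kept only two neurons, because the error of a sum of many ReLUs appeared intractable. For this surrogate they obtained an $O(n^{-2})$ upper bound at low noise and a lower bound for $d\ge 2n\log n$.

A wide network, however, has many global minimizers. They all produce the same feature geometry on the training set, but they can disagree on a new input. This raises three questions.

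$$\textit{Can width improve the test error of an exactly collapsed network, and by how much?}\tag{Question 1}$$

$$\textit{How many neurons does the improvement take?}\tag{Question 2}$$

$$\textit{How badly can a collapsed global minimizer generalize?}\tag{Question 3}$$

We know of no earlier answer. Hui, Belkin and Nakkiran [11] found empirically that collapse on the training set need not carry over to test data. Wu and Mondelli [21] showed that approximate collapse and vanishing test error can coexist in a three-layer mean-field model. Min, Zhu and Vidal [13] proved that gradient flow reaches a directional form of collapse on orthogonally separable data. These works concern the solution selected by training. For linear classifiers, the spread of test errors among interpolators is studied in [4, 18], sharp separability thresholds appear in [3, 6], and directions on which each class projects to a point are known as data piling directions [1].

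Our contributions are as follows. (a) Every collapsed network is monotone along a cone determined by the training set. This bounds its test error from both sides, at any width. (b) Averages of collapsed neurons attain the lower bound, and we compute its limit. For $d/n>3/2$ we do the same for the upper bound. When $d<2n$ this is a problem about two vectors multiplied by the same Gaussian matrix, to which Gordon's inequality does not apply directly. We solve it by separating the range of that matrix from its singular values. (c) At high SNR we find the optimal error exponent and the width needed to reach it.

### 1.1 Notation

We write $s_\pm=\max\{\pm s,0\}$, $\mathbf 1$ for the all-ones vector, $C_n=I_n-\mathbf 1\mathbf 1^\top/n$, and $\Phi$ for the standard normal distribution function. The projection onto a closed convex set $S$ is $P_S$. For a scalar random variable, $\|\cdot\|$ is the $L^2$ norm. A Gaussian matrix or vector has i.i.d. $\mathcal N(0,1)$ entries. For $k\in\{1,2\}$ we put $k'=3-k$. The constants $c,C>0$ do not depend on $n$. "W.h.p." means with probability tending to one, and limits and orders of random quantities are in probability.

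### 1.2 Organization

Section 2 gives the model and the theorems, and Section 3 works out two examples. Section 4 contains the proofs. The Appendix collects the Gaussian tools.

## 2 Preliminaries and main theorems

Let $X=[X_1,X_2]$, where $X_k\in\mathbb R^{d\times n}$ holds class $k$. The objective of [10] at width $D\ge2$ is

$$\frac1{2n}\sum_{k,i}\mathrm{loss}\big(W^\top(W_1^\top x_{ki})_+,e_k\big)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|(W_1^\top X)_+\|_F^2,\tag{2.1}$$

with $W_1\in\mathbb R^{d\times D}$, $W\in\mathbb R^{D\times2}$, and the cross-entropy or square loss. Put $A_1=X_1^\top$ and $A_2=-X_2^\top$, and stack them into $A\in\mathbb R^{2n\times d}$. The collapsed neurons of class $k$ are described by

$$\mathcal C_k=\{\beta:\ A_k\beta=\mathbf 1,\ A_{k'}\beta\ge0\}.$$

Our $\mathcal C_2$ is the negative of the set in [10].

**Collapsed global minimizers.** Suppose $(W_1^\top X)_+$ is replaced by a free matrix $H\ge0$, and $\lambda_W\lambda_H>0$ is small enough that the optimum is nonzero. By [10, Theorem 2.1], the optimal features are exactly $H=[\bar h_1,\bar h_2]\otimes\mathbf 1^\top$, where $\bar h_1,\bar h_2\ge0$ are orthogonal and have a prescribed common norm. Moreover, $W(e_1-e_2)$ is a positive multiple of $\bar h_1-\bar h_2$.

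The network attains this optimum if and only if $\mathcal C_1$ and $\mathcal C_2$ are nonempty, in which case we say that $\mathcal{NC}$ *occurs*. The logit differences of the global minimizers of (2.1) are then, up to a positive factor, exactly the following functions. The weights $\alpha_{kj}$ are the normalized squared entries of $\bar h_k$.

**Definition 2.1 (Collapsed networks).** The class $\mathcal F_D$ consists of the functions

$$f(x)=\sum_{j=1}^{D_1}\alpha_{1j}\langle\beta_{1j},x\rangle_+-\sum_{j=1}^{D_2}\alpha_{2j}\langle\beta_{2j},x\rangle_-,$$

where $D_1+D_2\le D$, $\beta_{kj}\in\mathcal C_k$, $\alpha_{kj}\ge0$ and $\sum_j\alpha_{kj}=1$.

**Data model.** As in [10], the two classes are $\mathcal N(\mu,I_d)$ and $\mathcal N(-\mu,I_d)$. We have scaled the noise to unit variance, so the SNR is $\rho=\|\mu\|$. Let $\mathrm{Err}(f)$ be the error of $\mathrm{sign}f$ on the balanced mixture, with ties broken by a fair coin. We study

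$$E_D^{\min}=\inf_{f\in\mathcal F_D}\mathrm{Err}(f),\qquad E_D^{\max}=\sup_{f\in\mathcal F_D}\mathrm{Err}(f).$$

The linear rule $\langle\theta,x\rangle$ has error $\Phi(-\mathrm{al}(\theta))$, where $\mathrm{al}(\theta)=\langle\mu,\theta\rangle/\|\theta\|$ is its *alignment*. The Bayes error is $\Phi(-\rho)$.

### 2.1 Generalization under $\mathcal{NC}$ with general data

Define the polyhedral cones

$$\mathcal K_k=\{\beta:\ A_k\beta=\ell\mathbf 1\text{ for some }\ell\ge0,\ A_{k'}\beta\ge0\},\qquad\mathcal K=\mathcal K_1+\mathcal K_2.$$

We call $\ell$ the *level* of $\beta$.

**Theorem 2.1 (Test error at every width).** *For any training set on which $\mathcal{NC}$ occurs, the following hold.*

*(a) For every $D$ and every $f\in\mathcal F_D$,*
$$\Phi(-\|P_{\mathcal K}\mu\|)\le\mathrm{Err}(f)\le\Phi(\|P_{\mathcal K}(-\mu)\|).$$

*(b) If $d>2n$ and $A$ has rank $2n$, then $\mathcal K=\{\theta:A\theta\ge0\}$. For every $D\ge4$, the two bounds in (a) equal $E_D^{\min}$ and $E_D^{\max}$.*

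The proof is short, so we give it now. Part (a) is a least-favorable-pair argument, as in testing between convex sets [7]. Part (b) gates a linear function with a difference of ReLUs, a device also used in [2].

**Proof of Theorem 2.1.** (a) Let $\theta=P_{\mathcal K}\mu$ and $v=\theta-\mu$. Then $\langle\beta,v\rangle\ge0$ for all $\beta\in\mathcal K$, so $f(x+v)\ge f(x)$ for all $x$. Hence, for all $z$,
$$f(\mu+z)\le f(\theta+z),\qquad f(-\mu+z)\ge f(-\theta+z).$$
Thus $\mathrm{Err}(f)$ is at least the error of $f$ on the mixture with means $\pm\theta$. That mixture has Bayes error $\Phi(-\|\theta\|)$. Replacing $\mu$ by $-\mu$ turns $\mathrm{Err}(f)$ into $1-\mathrm{Err}(f)$ and gives the upper bound.

(b) Suppose $A\theta\ge\mathbf 1$. Solve $A_1\beta_1=\mathbf 1$ and $A_2\beta_1=A_2\theta-\mathbf 1$, and put $\beta_2=\theta-\beta_1$. Then $\beta_k\in\mathcal C_k$. Positive multiples of such $\theta$ are dense in $\{A\theta\ge0\}$, which identifies $\mathcal K$.

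Take $0\ne v\in\ker A$. The function
$$f_R(x)=\frac12\sum_\pm\Big(\langle\beta_1\pm Rv,x\rangle_+-\langle\beta_2\pm Rv,x\rangle_-\Big)$$
lies in $\mathcal F_4$. It equals $\langle\theta,x\rangle/2$ once $R|\langle v,x\rangle|>\max_k|\langle\beta_k,x\rangle|$. So $\mathrm{Err}(f_R)\to\Phi(-\mathrm{al}(\theta))$ as $R\to\infty$. Since $\mathcal K$ contains a line, the maximum of $\pm\mathrm{al}$ over $\mathcal K\setminus\{0\}$ is nonnegative, and it therefore equals $\|P_{\mathcal K}(\pm\mu)\|$. ∎

### 2.2 Generalization under $\mathcal{NC}$ and SNR

From now on the training set is drawn from the mixture, and $d/n\to\delta\in(1,\infty)\setminus\{2\}$. Let $g,g'$ be independent standard normal variables, and put
$$\psi(t)=\mathbb E(t+g)_-^2=(1+t^2)\Phi(-t)-t\Phi'(t).$$
We assume that
$$\delta(1-t^2/\rho^2)>1+\psi(t)\quad\text{for some }t>0.\tag{2.2}$$
This holds for every $\rho>0$ if $\delta\ge3/2$, and for every $\delta>1$ if $\rho$ is large. If the reverse strict inequality holds for all $t\geq0$, then w.h.p. there is no collapsed network to study, by Lemma 4.3(a).

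Let $\kappa=\sqrt{(1-\delta/2)_+}$, and define
$$\Psi(t)=\min\Big\{\|u-t-g\|^2:\ u=u(g,g'),\ \ell\in\mathbb R,\ \ u\ge\ell\ge0,\ \ \mathbb E[ug']\ge\kappa\|u-2\ell\|\Big\},$$
$$I=\big\{t:\ \delta(1-t^2/\rho^2)\ge2\Psi(t)\big\}.$$
The function $\Psi$ is a squared distance to a closed convex cone, so it is convex. We have $\Psi\ge\psi>0$, and $\Psi=\psi$ when $\delta>2$.

**Theorem 2.2 (Best and worst collapsed minimizers).** *Fix $\rho$ and assume (2.2). Then $\mathcal{NC}$ occurs w.h.p., and $I=[t_{\min},t_{\max}]$ with $0<t_{\max}<\rho$. Let $D\to\infty$ arbitrarily slowly; if $\delta>2$, any $D\ge4$ will do.*

*(a) $E_D^{\min}\to\Phi(-t_{\max})$.*

*(b) W.h.p. $E_2^{\min}\ge\Phi(-t_{\max})+c$, for some $c=c(\delta,\rho)>0$.*

*(c) If $\delta>3/2$, then $E_D^{\max}\to\Phi(-t_{\min})>1/2$. If $\delta<3/2$, then w.h.p. every collapsed network of every width has error at most $1/2$.*

Parts (a) and (b) answer Question 1: width always helps, and it never recovers the Bayes error. Part (c) addresses Question 3. In [10], the ratio $3/2$ is a sufficient condition for collapse at every SNR. It is also the exact point beyond which a collapsed minimizer can be worse than guessing.

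### 2.3 Generalization under $\mathcal{NC}$ and width

At high SNR the Bayes error is $e^{-(1+o(1))\rho^2/2}$. We measure a collapsed network against it by the exponent $\gamma_D=-2\rho^{-2}\log E_D^{\min}$.

**Theorem 2.3 (Width and the error exponent).** *Let $\rho\to\infty$ with $\rho^2=o(n)$. Then $\mathcal{NC}$ occurs w.h.p., and the following hold.*

*(a) If $1<\delta<2$, then*
$$\gamma_D\to\begin{cases}1-1/\delta&\text{if }D\ge2\text{ and }D/\rho^2\to0,\\ 2(1-1/\delta)&\text{if }D/\rho^2\to\infty.\end{cases}$$
*The second limit is attained by a network built from the training data, without knowledge of $\mu$.*

*(b) If $\delta>2$, then $\gamma_D\to1-1/\delta$ for $D\in\{2,3\}$, and $\gamma_D\to1$ for $D\ge4$.*

This answers Question 2. The factor of two has a simple source. A collapsed neuron is confined to a subspace of dimension $d-n+1$, which carries a fraction $1-n/d$ of the signal energy. A narrow network fails when all neurons of the correct class are silent, so one subspace limits it. A wide network can smooth the ReLU into a strictly increasing function. It can then compare the two classes on every input, and so use the sum of both subspaces.

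These theorems concern exact global minimizers with two classes. They do not say which minimizer gradient descent selects. We leave open the cases $\delta=2$ and $D\asymp\rho^2$, and the exact worst error for $\delta\le3/2$.

## 3 Examples

**The case $\delta=4$, $\rho=6$.** The Bayes error is about $10^{-9}$. Here $\Psi=\psi$, and direct evaluation gives $[-1,5.99]\subset I$. At width four, the limiting errors of the best and worst global minimizers are therefore below $2\cdot10^{-9}$ and above $0.84$. Both have the same objective value and the same Gram matrix of training features. At width two, Lemma 4.3 and (4.5) below give a limiting error of at least $\Phi(-\sqrt{27})/2\approx5\cdot10^{-8}$.

**The case $\delta=3/2$, $3\log n\le\rho^2=o(n)$.** Let $p_*$ be the Bayes error. The best collapsed network has error $p_*^{1/3+o(1)}$ at any fixed width, and $p_*^{2/3+o(1)}$ at width $D\gg\rho^2$. The Bayes rule $\langle\mu,x\rangle_+-\langle\mu,x\rangle_-$ is itself a two-neuron network, and w.h.p. it classifies every training point correctly. So the remaining loss is caused by collapse itself.

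## 4 Proofs

### 4.1 Geometry of collapsed neurons

Write $A_k=\mathbf 1\mu^\top+Z_k$ with $Z_1,Z_2$ independent Gaussian matrices. Let $m_k=A_k^\top\mathbf 1/n$ and $L_k=\ker(C_nZ_k)$. The subspaces $L_1,L_2$ are independent and uniformly distributed, of dimension $d-n+1$. We have $\mathcal K_k\subset L_k$, and $A_k\beta=\langle m_k,\beta\rangle\mathbf 1$ for $\beta\in L_k$. Constants in this subsection do not depend on $\rho$.

**Lemma 4.1.** *W.h.p., for $k=1,2$:*

*(a) $\|Z_k\|\le C\sqrt n$, $\|m_k-\mu\|\le C$, and $\|P_{L_k}\mu\|^2=(1-1/\delta+o(1))\rho^2$.*

*(b) For every $q\in\mathbb R^n$ there is $e\in L_k$ with $\|e\|+\|Z_{k'}e-q\|_\infty\le C\|q\|/\sqrt n$.*

*If $\delta<2$, then also:*

*(c) $\|\beta_1\|+\|\beta_2\|\le C\|\beta_1+\beta_2\|$ for all $\beta_k\in L_k$, and $\|P_{L_1+L_2}\mu\|^2=(2-2/\delta+o(1))\rho^2$.*

*(d) $\langle m_{k'},\beta\rangle\ge c\|\beta\|$ for all $\beta\in\mathcal K_k$.*

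**Proof.** Part (a) and the projection formula in (c) are standard (Lemma 5.2). Condition on $L_k$, so that $Z_{k'}$ restricted to $L_k$ is a Gaussian $n\times(d-n+1)$ matrix $G$. Parts (b) and (d) are Kashin-type arguments; compare [12].

(b) For small fixed $\eta>0$, a union bound shows that any $\lceil\eta n\rceil$ columns of $G^\top$ have least singular value at least $c\sqrt n$. Removing the $\lceil\eta n\rceil$ entries of largest modulus from a vector $\nu$ leaves norm at most $\|\nu\|_1/\sqrt{\eta n}$. Hence
$$\sqrt n\|\nu\|\le C(\|G^\top\nu\|+\|\nu\|_1)\quad\text{for all }\nu.$$
Read as an inequality between support functions, this is (b).

(c) We have $C_nZ_{k'}(\beta_1+\beta_2)=C_nZ_{k'}\beta_k$. The right side has norm at least $c\sqrt n\|\beta_k\|$, because $\delta-1<1$.

(d) Delete any $\lceil\eta n\rceil$ rows of $G$ and center the others. For small $\eta$, a union bound shows that all the resulting matrices have least singular value at least $c\sqrt n$. For $\beta\in\mathcal K_k$, the vector $A_{k'}\beta$ is nonnegative with mean $\langle m_{k'},\beta\rangle$. After its $\lceil\eta n\rceil$ largest entries are deleted, the rest lie in $[0,\langle m_{k'},\beta\rangle/\eta]$. Thus $c\sqrt n\|\beta\|\le\sqrt n\langle m_{k'},\beta\rangle/\eta$. ∎

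Call $(\beta_1,\beta_2)$ a *pair with slack* $s>0$ if $A_k\beta_k=\mathbf 1$ and $A_{k'}\beta_k\ge s\mathbf 1$ for $k=1,2$. The next lemma turns such a pair into a collapsed network that imitates the linear rule $\beta_1+\beta_2$.

**Lemma 4.2 (Smoothing by width).** *W.h.p. the following holds for every pair with slack $s$ and every integer $1\le M\le(d-n)/8$. Put $\theta=\beta_1+\beta_2$. There is $f\in\mathcal F_{2M}$, built from the pair and the data, such that for $x\sim\mathcal N(\pm\mu,I_d)$ and all $\epsilon,R>0$,*
$$\mathbb P_x\Big(\mathrm{sign}f(x)\ne\mathrm{sign}\langle\theta,x\rangle,\ \ |\langle\theta,x\rangle|\ge\epsilon,\ \ \max_k|\langle\beta_k,x\rangle|\le R\Big)\le Ce^{-cM}.$$
*Here $c$ and $C$ depend only on $\delta,s,\epsilon,R$.*

**Proof.** We choose orthonormal vectors $u_1,\dots,u_M\in L_1$ and $u_{M+1},\dots,u_{2M}\in L_2$, all orthogonal to $m_1,m_2,\beta_1,\beta_2$, with $\|Au_j\|_\infty\le C_0$.

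At each step the admissible subspace $U$ has dimension at least $(d-n)/2$. On it $A_ku=C_nZ_ku$, so $\|Au\|\le C\sqrt n\|u\|$. If $A$ has a kernel in $U$, take a unit vector there. Otherwise take a vertex $u$ of the polytope $\{u\in U:\|Au\|_\infty\le1\}$. At least $\dim U$ entries of $Au$ equal $\pm1$, so $\|u\|\ge1/C_0$ with $C_0=C_0(\delta)$. Normalize $u$.

Put $s'=s/C_0$. Then $\beta_1+s'u_j\in\mathcal C_1$ and $\beta_2+s'u_{M+j}\in\mathcal C_2$ for $j\le M$. Define
$$f(x)=\frac1M\sum_{j=1}^M\Big(\langle\beta_1+s'u_j,x\rangle_+-\langle\beta_2+s'u_{M+j},x\rangle_-\Big).$$
Condition on $b_k=\langle\beta_k,x\rangle$. The vector $(\langle u_j,x\rangle)_{j\le2M}$ is normal with identity covariance, and its mean has norm at most $\|m_1-\mu\|\le C$. The function $f$ is $s'\sqrt{2/M}$-Lipschitz in this vector. So its conditional mean is within $C/\sqrt M$ of
$$\phi(b_1)-\phi(-b_2),\qquad\text{where }\phi(b)=\mathbb E(b+s'g)_+.$$
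We have $\phi'\ge\Phi(-R/s')$ on $[-R,R]$. On the stated event, this difference therefore has the sign of $b_1+b_2$ and modulus at least $\epsilon\Phi(-R/s')$. Gaussian concentration finishes the proof. ∎

### 4.2 A single cone

In Sections 4.2–4.4, $\rho$ is fixed. Rotate so that $\mu=\rho e_1$, and write $A=[\mathbf a,\Gamma]$. Here $\mathbf a=\rho\mathbf 1+\mathbf z$, and $\mathbf z\in\mathbb R^{2n}$ and $\Gamma\in\mathbb R^{2n\times(d-1)}$ are independent and Gaussian.

The next lemma is a routine use of Gordon's inequality, in the manner of [6]. It treats two cones $\mathcal Y\subset\mathbb R^{2n}$, each with a function $F$:
$$\mathcal Y=\mathbb R_+\mathbf 1\times\mathbb R_+^n,\quad F(t)=1+t_-^2+\psi(t);\qquad\quad\mathcal Y=\mathbb R_+^{2n},\quad F(t)=2\psi(t).$$
The preimage $\mathcal Q=\{\beta:A\beta\in\mathcal Y\}$ is $\mathcal K_1$ in the first case and the cone of linear separators in the second. By symmetry, the first case also covers $\mathcal K_2$. Let $I_F=\{t:\delta(1-t^2/\rho^2)\ge F(t)\}$.

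**Lemma 4.3.** *(a) For every $\epsilon>0$, w.h.p. every nonzero $\beta\in\mathcal Q$ has alignment within $\epsilon$ of $I_F$.*

*Suppose the inequality defining $I_F$ is strict for some $t$. Then also:*

*(b) W.h.p., for every $q\in\mathbb R^{2n}$ there is $\beta$ with $A\beta\in q+\mathcal Y$ and $\|\beta\|\le C\|q\|/\sqrt n$.*

*(c) $\|P_{\mathcal Q}(\pm\mu)\|\to\max_{t\in I_F}(\pm t)_+$.*

**Proof.** For $|\tau|\le1$ put $r=\sqrt{1-\tau^2}$. Let $\mathbf g\in\mathbb R^{2n}$ and $\mathbf h\in\mathbb R^{d-1}$ be independent Gaussian vectors. The law of large numbers and Lipschitz continuity in $(\tau,r)$ give, uniformly in $\tau$,
$$n^{-1/2}\big(\mathrm{dist}(\tau\mathbf a+r\mathbf g,\mathcal Y)-r\|\mathbf h\|\big)\to\sqrt{F(\rho\tau)}-r\sqrt\delta.\tag{4.1}$$

(a) A unit vector $(\tau,\xi)$ lies in $\mathcal Q$ exactly when $\Gamma\xi\in\mathcal Y-\tau\mathbf a$. Apply (5.1) to the pairs $(\xi,p)$ with $\|\xi\|=r$, $p\in\mathcal Y-\tau\mathbf a$ and $\|p\|\le C\sqrt n$, where $\tau$ ranges over $\mathrm{dist}(\rho\tau,I_F)\ge\epsilon$. By (4.1), $\widetilde\Delta\ge c\sqrt n$ w.h.p. Hence $\Delta>0$ w.h.p.

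(b) Choose $\tau$ so that the limit in (4.1) is negative. For unit vectors $\lambda$ in the dual cone $\mathcal Y^*$,
$$\|A^\top\lambda\|\ge\tau\langle\mathbf a,\lambda\rangle+r\|\Gamma^\top\lambda\|.$$
Theorem 5.1 compares the minimum of the right side with
$$\min_\lambda\langle\tau\mathbf a+r\mathbf g,\lambda\rangle+r\|\mathbf h\|\ge r\|\mathbf h\|-\mathrm{dist}(\tau\mathbf a+r\mathbf g,\mathcal Y).$$
So w.h.p. $\|A^\top\lambda\|\ge c\sqrt n\|\lambda\|$ on $\mathcal Y^*$. By separation, $\{A\beta:\|\beta\|\le1\}-\mathcal Y$ contains the ball of radius $c\sqrt n$.

(c) For $\rho\tau\in I_F$, apply (5.1) to the convex set given by $\|\xi\|\le r$, $p\in\mathcal Y-\tau\mathbf a$ and $\|p\|\le C\sqrt n$. By (4.1), $\Delta=o(\sqrt n)$. Correcting the residual with (b) gives $\beta\in\mathcal Q$ with $\|\beta\|\le1+o(1)$ and $\langle\mu,\beta\rangle=\rho\tau+o(1)$. Combine this with (a). ∎

Under (2.2), apply (b) with $q=\mathbf 1$ and divide by the level. This gives w.h.p. a pair $(\beta_1^0,\beta_2^0)$ with slack $c$ and norms at most $C$. In particular, $\mathcal{NC}$ occurs.

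### 4.3 The sum of the two cones for $1<\delta<2$

**Proposition 4.4.** *Let $1<\delta<2$ and assume (2.2).*

*(a) Fix a sign and $t_0>0$. If $\mathbb P(\|P_{\mathcal K}(\pm\mu)\|\ge t_0)\not\to0$, then some $t\in I$ satisfies $\pm t\ge t_0$.*

*(b) Let $t\in I\setminus\{0\}$ and $\epsilon>0$. W.h.p. there is a pair with slack $c_\epsilon$ and norms at most $C_\epsilon$ such that $\mathrm{sign}(t)\,\mathrm{al}(\beta_1+\beta_2)\ge|t|-\epsilon$.*

We first rewrite the condition $t\in I$. Let $z,g,g'$ be independent standard normal variables, and let $a=\rho+z$. A *limit neuron* is a triple $(\ell,\tau,y)$ with $\ell\ge0$, $\tau\in\mathbb R$, $0\le y\in L^2(z,g,g')$ and
$$\mathbb E[yg']\ge\sqrt2\,\kappa\big(\|\ell-\tau a\|^2+\|y-\tau a\|^2\big)^{1/2}.\tag{4.2}$$
Limit neurons form a weakly closed convex cone. For $0<|\tau|\le1$ and $r=\sqrt{1-\tau^2}$, call $\tau$ *admissible* if some limit neuron $(\ell,\tau/2,y)$ satisfies
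$$\|y+\ell-\tau a-rg\|^2\le(1+\kappa^2)r^2.\tag{4.3}$$

**Lemma 4.5.** *If $0\ne\rho\tau\in I$, then $\tau$ is admissible. If $\tau$ is admissible, then $\lambda\rho\tau\in I$ for some $\lambda\ge1$.*

**Proof.** Put $u=y+\ell$ and $p=u-\tau a$. Since $\tau a$ takes negative values, $p\ne0$, so (4.3) forces $r>0$. Define
$$v=(\mathbb E[pg],\mathbb E[pg']),\qquad b^\pm=\frac{\|p\|^2\pm\kappa^2r^2}{2r}.$$
By the parallelogram law, admissibility asks for $u\ge\ell\ge0$ such that, entrywise,
$$v\ge\Big(b^-,\ \kappa\sqrt{\|p\|^2+\|u-2\ell\|^2}\Big).\tag{A}$$
Next, $p-rg=u-\rho\tau-(\tau z+rg)$ and $1-\kappa^2=\delta/2$. Conditioning on $(\tau z+rg,g')$ shows that $\rho\tau\in I$ if and only if some $u\ge\ell\ge0$ satisfies
$$v\ge\big(b^+,\ \kappa\|u-2\ell\|\big).\tag{B}$$

The right sides of (A) and (B) have the same length, because $(b^+)^2=(b^-)^2+\kappa^2\|p\|^2$. Composing $u$ with a rotation of $(g,g')$ rotates $v$ and changes neither right side. Hence (B) yields (A) after a rotation, and (A) yields (B) when $b^-\ge0$.

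If $b^-<0$, replace $r$ by $r'=\|p\|/\kappa<r$, for which $b^-=0$. The second coordinate of (A) shows that $v$ is long enough to give (B) with $r'$ after a rotation. Now multiply $(u,\ell,\tau,r')$ by $\lambda=(\tau^2+r'^2)^{-1/2}\geq 1$. ∎

**Proof of Proposition 4.4.** Let $V=\mathrm{range}(\Gamma)$. A vector $\beta_k\in\mathcal K_k$ is determined by its level $\ell_k\ge0$, its first coordinate $\tau_k$, and $\mathbf y_k=A_{k'}\beta_k\ge0$. Such triples come from vectors of $\mathcal K_1$ and $\mathcal K_2$ exactly when
$$w_1=(\ell_1\mathbf 1,\mathbf y_1)-\tau_1\mathbf a\in V,\qquad w_2=(\mathbf y_2,\ell_2\mathbf 1)-\tau_2\mathbf a\in V.$$
In that case $\beta_k=(\tau_k,\Gamma^\dagger w_k)$, where $\Gamma^\dagger$ is the pseudoinverse.

So the constraints depend on $\Gamma$ only through $V$. The rest of $\Gamma$ enters $\|\beta_1+\beta_2\|$ through the single vector $w_1+w_2$. By Lemma 5.3, we may take $V=\ker B$ and replace the ellipsoid $\{\Gamma\xi:\|\xi\|\le1\}$ by $\{P_VG\zeta:\|\zeta\|\le1\}$. Here $B\in\mathbb R^{(2n-d+1)\times2n}$ and $G\in\mathbb R^{2n\times2n}$ are independent Gaussian matrices. We apply (5.1) to each in turn.

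*Part (a), comparison for $G$.* Take the plus sign; the other is identical. By assumption, with probability bounded below along a subsequence, there is a unit vector $\beta_1+\beta_2\in\mathcal K$ with $\tau=\tau_1+\tau_2\ge t_0/\rho$. By Lemma 4.1(c), we may restrict to triples that are *bounded*, meaning $\ell_k,|\tau_k|,\|\mathbf y_k\|/\sqrt n\le C$. With $r=\sqrt{1-\tau^2}$, we then have $P_VG\zeta=w_1+w_2$ for some $\zeta$ of norm $r$.

Apply (5.1) to $P_VG$, conditionally on $(V,\mathbf a)$. With probability still bounded below, there are bounded triples with $w_k\in V$, $t_0/\rho\le\tau\le1$ and
$$\|w_1+w_2-rP_V\mathbf g\|\le r\|\mathbf h\|+1,$$
where $\mathbf g,\mathbf h\in\mathbb R^{2n}$ are fresh Gaussian vectors. Since $\|P_{V^\perp}\mathbf g\|^2/(2n)\to\kappa^2$, this gives
$$\frac1{2n}\|w_1+w_2-r\mathbf g\|^2\le(1+\kappa^2)r^2+o(1).\tag{4.4}$$

*Part (a), comparison for $B$.* Fix $\epsilon>0$. To a bounded triple $(\ell,\tau,\mathbf y)$ of either class we attach five statistics: $\ell$, $\tau$, and the inner products of $\mathbf y/n$ with the corresponding blocks of $\mathbf 1,\mathbf z,\mathbf g$. Call the triple *typical* if there is a limit neuron $(\ell',\tau',y)$ such that:

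- the five statistics differ by less than $\epsilon$ from $\ell',\tau',\mathbb Ey,\mathbb E[yz],\mathbb E[yg]$, and
- $\mathbb Ey^2<\|\mathbf y\|^2/n+\epsilon$.

We claim that w.h.p. every bounded triple with $w\in V$ is typical. The atypical bounded triples form a compact set independent of $B$. By (5.1) for $B$, it suffices to rule out atypical triples with
$$\langle\mathbf g',w\rangle\ge\|\mathbf h'\|\|w\|-1,$$
where $\mathbf g'\in\mathbb R^{2n}$ and $\mathbf h'\in\mathbb R^{2n-d+1}$ are fresh Gaussian vectors.

Realize all these vectors from infinite i.i.d. sequences. Almost surely $\|\mathbf h'\|^2/n\to2\kappa^2$, and on each block the empirical law of $(z_i,g_i,g_i')$ tends to $\mathcal N(0,I_3)$ in quadratic Wasserstein distance. Suppose such atypical triples exist for infinitely many $n$. Choose a uniform index $i$ in the block of $\mathbf y$, couple $(z_i,g_i,g'_i)$ optimally with $(z,g,g')$, and set $y^{(n)}=\mathbb E[\mathbf y(i)\mid z,g,g']$.

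Then $y^{(n)}\ge0$ and $\|y^{(n)}\|^2\le\|\mathbf y\|^2/n$. Its inner products with $1,z,g,g'$ differ from the empirical ones by $o(1)$. A weak limit point of $(\ell,\tau,y^{(n)})$ therefore satisfies (4.2), and it witnesses typicality for large $n$ along a subsequence. This contradiction proves the claim.

*Part (a), conclusion.* Expand (4.4) block by block, use the claim, and let $\epsilon\to0$ by weak compactness. We obtain limit neurons $(\ell_k,\tau_k,y_k)$ with $t_0/\rho\le\tau=\tau_1+\tau_2\le1$ and
$$\frac12\sum_{k=1}^2\|y_k+\ell_{k'}-\tau a-rg\|^2\le(1+\kappa^2)r^2.$$
By convexity, their average is a limit neuron satisfying (4.3). So $\tau$ is admissible, and Lemma 4.5 gives (a).

*Part (b), comparison for $B$.* Put $\tau=t/\rho$, so that $r>0$. Lemma 4.5 provides a limit neuron $(\ell,\tau/2,y)$ satisfying (4.3). Fix $\ell_k=\ell$ and $\tau_k=\tau/2$. For each $k$, consider the compact convex set of vectors $w_k$ with $\mathbf y_k\ge0$ and
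$$\|\mathbf y_k+\ell\mathbf 1-\tau\mathbf a_{k'}-r\mathbf g_{k'}\|^2\le n\big((1+\kappa^2)r^2+\epsilon\big),$$
where the subscript $k'$ selects a block. Apply (5.1) to $B$, conditionally on $(\mathbf a,\mathbf g)$. In the auxiliary problem take $\mathbf y_k=(y(z_i,g_i,g_i'))_i$. By (4.2), (4.3) and the law of large numbers, $\widetilde\Delta=o(n)$.

Hence the set contains $w_k$ with $\|Bw_k\|=o(n)$. The least singular value of $B^\top$ is at least $c\sqrt n$, so $\mathrm{dist}(w_k,V)=o(\sqrt n)$. Subtracting the component in $V^\perp$ gives
$$\|P_V(w_1+w_2-r\mathbf g)\|^2\le2n\big(r^2+\epsilon+o(1)\big).$$

*Part (b), comparison for $G$.* Consider the pairs $(\zeta,P_V(w_1+w_2))$ with
$$\|\zeta\|\le r,\qquad\mathbf y_k\ge0,\qquad\|\mathbf y_k\|\le C\sqrt n,\qquad\mathrm{dist}(w_k,V)\le\epsilon\sqrt n.$$
They form a compact convex set that depends only on $(V,\mathbf a)$. By the previous step, its auxiliary value in (5.1) for $P_VG$ is at most $C\epsilon\sqrt n$ w.h.p. The same then holds for $\Delta$.

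Return to $\Gamma$, and recall that $\|\Gamma^\dagger\|\le C/\sqrt n$. We obtain vectors $\beta_k=(\tau/2,\Gamma^\dagger w_k)$ of bounded norm with
$$\langle\mu,\beta_1+\beta_2\rangle=t,\qquad\|\beta_1+\beta_2\|\le1+C\epsilon.$$
Moreover, $A\beta_1$ and $A\beta_2$ are within $\epsilon\sqrt n$ of $(\ell\mathbf 1,\mathbf y_1)$ and $(\mathbf y_2,\ell\mathbf 1)$.

By Lemma 4.3(b), a change of norm $O(\epsilon)$ puts $\beta_k$ in $\mathcal K_k$, with level $\ell'_k=\ell+O(\epsilon)$. Let $\bar\ell=\max_k\ell'_k+\epsilon$. Add $(\bar\ell-\ell'_k)\beta_k^0$ to $\beta_k$, which is another change of norm $O(\epsilon)$, and divide by $\bar\ell$. This is the required pair, after renaming $\epsilon$. ∎

### 4.4 Proof of Theorem 2.2

Let $J$ be the interval $I_F$ for the cone $\mathcal K_1$. By (2.2), $\max J>0$. Its function $F$ satisfies $F(0)=3/2$ and $F(t)\ge3/2$ for $t\le0$. Hence $\min J<0$ if $\delta>3/2$, and $\min J>0$ if $\delta<3/2$. Also $I\subset(-\rho,\rho)$, since $\Psi>0$.

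*Parts (a) and (c) for $\delta>2$.* Combine Theorem 2.1(b) with Lemma 4.3(c) for the orthant. Here $0$ is an interior point of $I$, because $2\psi(0)=1<\delta$.

*Parts (a) and (c) for $\delta<2$.* By Lemma 4.3(c), $\|P_{\mathcal K}\mu\|\ge\|P_{\mathcal K_1}\mu\|\to\max J>0$. Proposition 4.4(a) then shows that $I$ is nonempty, that $t_{\max}>0$, and that $\|P_{\mathcal K}\mu\|\le t_{\max}+o(1)$. Theorem 2.1(a) gives $E_D^{\min}\ge\Phi(-t_{\max})-o(1)$.

For the converse, take the pair from Proposition 4.4(b) with $t=t_{\max}$. Its norms are bounded, and $\|\beta_1+\beta_2\|\ge c$ because $A(\beta_1+\beta_2)\ge\mathbf 1$. In Lemma 4.2 choose $\epsilon$ small, then $R$ large, then $M$ large, all independent of $n$. The resulting network disagrees with the linear rule $\beta_1+\beta_2$ with arbitrarily small probability. This proves (a).

If $\delta>3/2$, the same argument with the opposite sign gives $t_{\min}<0$ and the limit of $E_D^{\max}$. If $\delta<3/2$, Lemma 4.3(a) shows that w.h.p. $\langle\mu,\cdot\rangle\ge0$ on $\mathcal K_1$ and on $\mathcal K_2$. Then $P_{\mathcal K}(-\mu)=0$, and Theorem 2.1(a) completes (c).

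*Part (b).* Let $f(x)=\langle\beta_1,x\rangle_+-\langle\beta_2,x\rangle_-$. Pair a test point $x$ of class 1 with the point $-x$ of class 2. Checking the four sign patterns of $(\langle\beta_1,x\rangle,\langle\beta_2,x\rangle)$ gives
$$\mathrm{Err}(f)=\tfrac12\Phi(-\mathrm{al}(\beta_1+\beta_2))+\tfrac14\Phi(-\mathrm{al}(\beta_1))+\tfrac14\Phi(-\mathrm{al}(\beta_2)).\tag{4.5}$$
All three alignments are at most $t_{\max}+o(1)$. It remains to show that one of them is at most $t_{\max}-c$.

If $\delta>2$, then $\max J<t_{\max}$, because $2\psi(t)<1+\psi(t)$ for $t\ge0$. Lemma 4.3(a) now applies. If $\delta<2$, let $\hat\beta_k=\beta_k/\|\beta_k\|$. Lemma 4.1(c) gives $\|\hat\beta_1-\hat\beta_2\|\ge c$, and so
$$\mathrm{al}(\beta_1)+\mathrm{al}(\beta_2)=\langle\mu,\hat\beta_1+\hat\beta_2\rangle\le\sqrt{4-c^2}\,(t_{\max}+o(1)).\qquad∎$$

### 4.5 Proof of Theorem 2.3

Now $\rho\to\infty$, and constants do not depend on $\rho$. We first show that the inequality constraints cost almost nothing.

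**Lemma 4.6.** *Let $b\in L_k$ be a function of $(L_1,L_2,\mu)$ with $\langle\mu,b\rangle=1+o(1)$ and $\|b\|=O(1/\rho)$. W.h.p. there is $\beta$ with $A_k\beta=\mathbf 1$, $A_{k'}\beta\ge\frac12\mathbf 1$ and $\|\beta-b\|=o(1/\rho)$.*

**Proof.** Let $y=C_nZ_{k'}b$. Multiplying $Z_{k'}$ on the left by an orthogonal matrix that fixes $\mathbf 1$ does not change $b$. So the direction of $y$ is uniform in $\mathbf 1^\perp$, and
$$\sum_iy_i^4=O(\|y\|^4/n)=O(n/\rho^4).$$
Let $q$ be the part of $y$ formed by the entries of modulus above $1/8$. Then $\|q\|^2\le64\sum_iy_i^4=O(n/\rho^4)$. Lemma 4.1(b) gives $e\in L_k$ with $\|e\|+\|Z_{k'}e-q\|_\infty=O(\rho^{-2})$. Hence
$$\|C_nA_{k'}(b-e)\|_\infty=\|C_n(y-Z_{k'}e)\|_\infty\le\tfrac14+o(1).$$
Both $\langle m_1,b-e\rangle$ and $\langle m_2,b-e\rangle$ equal $1+o(1)$. Take $\beta=(b-e)/\langle m_k,b-e\rangle$. ∎

*Two neurons achieve $1-1/\delta$.* Apply Lemma 4.6 to $b=P_{L_k}\mu/\|P_{L_k}\mu\|^2$. This shows that $\mathcal{NC}$ occurs, with $\mathrm{al}(\beta_k)=(1+o(1))\rho\sqrt{1-1/\delta}$. The alignment of $\beta_1+\beta_2$ is at least the smaller of these two. By (4.5), $\gamma_D\ge1-1/\delta-o(1)$ for every $D\ge2$.

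*Three neurons do no better.* If $D\le3$, some class $k$ has a single neuron. When that neuron is silent on a point of its class, the prediction is wrong or tied. So $\mathrm{Err}(f)\ge\frac14\Phi(-\|P_{L_k}\mu\|)$, and $\gamma_D\le1-1/\delta+o(1)$.

*Four neurons for $\delta>2$.* The least singular value of $A^\top$ is at least that of $\Gamma^\top$, hence at least $c\sqrt n$. Also $\mathbb E\|(A\mu)_-\|^2=2n\rho^2\psi(\rho)=o(n)$. So $\mu$ is within $o(1)$ of $\mathcal K=\{A\theta\ge0\}$, and Theorem 2.1(b) gives $\gamma_D\to1$. This completes (b).

*Narrow networks for $\delta<2$.* Let $\hat\beta_1,\dots,\hat\beta_{D_1}$ be the class-1 neurons of $f$, scaled to unit norm. Fix $\lambda\in(0,1)$. With $c$ from Lemma 4.1(d), put
$$v=P_{L_1}(\mu+\lambda m_2),\qquad T=\{z:\ |\langle\hat\beta_j,z\rangle|\le c\lambda\text{ for all }j\}.$$
If $z\in T-v$, then $\langle\hat\beta_j,\mu+z\rangle\le c\lambda-\lambda\langle\hat\beta_j,m_2\rangle\le0$ for every $j$. So $f(\mu+z)\le0$. Lemma 5.2(d) gives
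$$\mathrm{Err}(f)\ge\tfrac14e^{-\|v\|^2/2}(c'\lambda)^D,\qquad\|v\|\le(1+\lambda)\|P_{L_1}\mu\|+C.$$
For $D=o(\rho^2)$ this yields $\gamma_D\le(1+\lambda)^2(1-1/\delta)+o(1)$. Let $\lambda\to0$.

*Wide networks for $\delta<2$.* Since $\mathcal K\subset L=L_1+L_2$, Theorem 2.1(a) and Lemma 4.1(c) give $\gamma_D\le2-2/\delta+o(1)$ at every width.

For the converse, write $P_L=T_1+T_2$, where $T_k$ is the projection onto $L_k$ along $L_{k'}\oplus L^\perp$. Then $\mathrm{Tr}\,T_k=d-n+1$, and $\|T_k\|\le C$ by Lemma 4.1(c). Rotation invariance and Lemma 5.2(b) give $\langle\mu,T_k\mu\rangle=(1-1/\delta+o(1))\rho^2$. Apply Lemma 4.6 to $b=T_k\mu/((1-1/\delta)\rho^2)$. It follows that the quadratic program
$$\min\|\beta_1+\beta_2\|^2\quad\text{subject to}\quad A_k\beta_k=\mathbf 1,\ \ A_{k'}\beta_k\ge\tfrac12\mathbf 1\quad(k=1,2)$$
has value at most $(4+o(1))/((2-2/\delta)\rho^2)$.

This program involves only the data. Let $(\beta_1,\beta_2)$ solve it, and put $\theta=\beta_1+\beta_2$. By Lemma 4.1, $\|\beta_k\|\le C/\rho$ and $\langle\mu,\beta_k\rangle=1+O(1/\rho)$. Let $f$ be the network of Lemma 4.2 with $M=\lfloor\min\{D/2,(d-n)/8\}\rfloor$, so that $M/\rho^2\to\infty$.

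For a large constant $R$, the event $\max_k|\langle\beta_k,x\rangle|>R$ has probability at most $e^{-\rho^2}$. Hence, for every fixed $\epsilon\in(0,1)$,
$$\mathrm{Err}(f)\le\Phi\Big(-\frac{2-\epsilon-o(1)}{\|\theta\|}\Big)+e^{-\rho^2}+Ce^{-cM}.$$
This gives $\gamma_D\ge(1-\epsilon/2)^2(2-2/\delta)-o(1)$. Letting $\epsilon\to0$ completes (a). ∎

## 5 Appendix

**Theorem 5.1 (Gaussian min-max theorem [8, 9, 19]; see [14] for the extra variable $p$).** *Let $G\in\mathbb R^{m\times k}$, $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^k$ be independent and Gaussian. Let $S$ and $T$ be compact, and let $\chi$ be continuous on $S\times T$. Put*
$$\Delta=\min_{(\xi,p)\in S}\max_{v\in T}\ \langle v,G\xi\rangle+\chi,\qquad\widetilde\Delta=\min_{(\xi,p)\in S}\max_{v\in T}\ \|\xi\|\langle\mathbf g,v\rangle-\|v\|\langle\mathbf h,\xi\rangle+\chi.$$
*Then $\mathbb P(\Delta<s)\le2\mathbb P(\widetilde\Delta\le s)$ for all $s$. If $S,T$ are convex and $\chi$ is convex-concave, then also $\mathbb P(\Delta>s)\le2\mathbb P(\widetilde\Delta\ge s)$.*

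Taking $T$ to be the unit ball and $\chi=-\langle v,p\rangle$ gives
$$\Delta=\min_{(\xi,p)\in S}\|G\xi-p\|,\qquad\widetilde\Delta=\min_{(\xi,p)\in S}\Big(\big\|p-\|\xi\|\mathbf g\big\|-\langle\mathbf h,\xi\rangle\Big)_+.\tag{5.1}$$

**Lemma 5.2 (Standard Gaussian estimates).** *Let $z$ be a Gaussian vector.*

*(a) With probability at least $1-2e^{-s^2/2}$, the singular values of a Gaussian $m\times k$ matrix with $m\ge k$ lie within $\sqrt k+s$ of $\sqrt m$.*

*(b) If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\langle v,Tv\rangle$ has mean $\mathrm{Tr}(T)/d$ and variance at most $C\|T\|^2/d$.*

*(c) If $F$ is $1$-Lipschitz, then $\mathbb P(|F(z)-\mathbb EF(z)|>s)\le2e^{-s^2/2}$.*

*(d) For unit vectors $u_1,\dots,u_D$ and $T=\{z:\max_j|\langle u_j,z\rangle|\le s\}$, we have $\mathbb P(z\in T-v)\ge e^{-\|v\|^2/2}(2\Phi(s)-1)^D$.*

For (a)–(c), see [20]. Part (d) combines Šidák's inequality [17] with the identity $\mathbb P(z\in T-v)=e^{-\|v\|^2/2}\,\mathbb E[\mathbf 1_T(z)\cosh\langle v,z\rangle]$, which holds because $T=-T$.

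**Lemma 5.3 (Range and shape of a Gaussian matrix).** *Let $k<m$, and let $\Gamma\in\mathbb R^{m\times k}$, $B\in\mathbb R^{(m-k)\times m}$ and $G\in\mathbb R^{m\times m}$ be independent and Gaussian. With $V=\ker B$, the pair $(\mathrm{range}\,\Gamma,\ \Gamma\Gamma^\top)$ has the law of $(V,\ P_VGG^\top P_V)$.*

**Proof.** The laws of both matrices are invariant under orthogonal conjugation. The nonzero eigenvalues of each are distributed as the squared singular values of a Gaussian $m\times k$ matrix. So the two matrices have the same law, and the subspaces are their ranges. ∎
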